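# A Short Proof of Mirror Extragradient Convergence, with Applications to General Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goktas, Chura, Guneri, and Greenwald derive their guarantees for the mirror extratâtonnement price-adjustment process from one theorem on variational inequalities. It states that, under the Minty condition and pathwise Bregman continuity, the mirror extragradient algorithm finds an $\varepsilon$-strong solution in $O(1/\varepsilon^2)$ iterations. We prove this theorem in four displayed formulas, with no lemmas, a slightly smaller constant, and no continuity assumption off the path. The proof rests on one observation: the half step of each iteration is nearly stationary for the function that the full step minimizes. This estimate bounds both the error of the half step and the progress of the full step. The local convergence rate and the rates for Walrasian economies follow in a few lines each.

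## 1 Introduction

Walras [13] proposed that markets reach equilibrium by *tâtonnement*, in which each price moves in the direction of its excess demand. Arrow and Hurwicz [1] confirmed this under the weak axiom of revealed preferences (WARP), but Scarf [11] found a three-commodity economy in which prices circle the equilibrium forever. Since then, economists and computer scientists have sought decentralized adjustment rules that converge more widely and at a known rate.

Walrasian equilibria solve a variational inequality (VI) [4], so VI algorithms are a natural source of such rules. Goktas, Chura, Guneri, and Greenwald [6] apply the mirror extragradient algorithm [8, 10] and call the resulting process *mirror extratâtonnement*. Their rates for balanced economies, WARP economies, and the Scarf economy all come from one result, [6, Theorem 3.1]. This paper gives a simpler proof of that theorem.

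### 1.1 One Objective for Both Steps

Each iteration of the algorithm solves two minimization problems, a *half step* and a *full step*. The proof in [6] has two independent parts, as does the shortest earlier argument we know, due to Dang and Lan [5]. The first part writes a three-point inequality for each step, combines the two, and cancels the intermediate terms to obtain a descent inequality. The second returns to the definition of the half step and bounds its error.

We work only with the objective $\Phi$ of the full step. The half step minimizes $\Phi$ up to a small linear term, so it is nearly stationary for $\Phi$. This fact does the work of both parts:

- At the half step, $\nabla\Phi$ is close to the VI operator times the step size. The half step therefore nearly solves the VI.
- Since $\Phi$ is strongly convex, the half step nearly minimizes it. This bounds $\min\Phi$ from below, and $\min\Phi$ in turn bounds the progress of the iteration from below.

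### 1.2 Technical Contributions

**Variational inequalities.** Theorem 3.1 contains both assertions of [6, Theorem 3.1]. Its proof uses only the three elementary facts in Section 2. The same proof gives the local rate of [6, Theorem 3.2] (Theorem 3.2).

**Walrasian economies.** We recover the rates of mirror extratâtonnement on the unit box (Theorem 4.1) and on the unit simplex (Theorem 4.2).

The contribution is the proof, since the rates themselves are known. Section 5 compares it with its predecessors, and Appendix A credits the ideas it shares with them.

## 2 Preliminaries

**Notation.** Throughout, $\mathcal X$ is a non-empty, compact, convex subset of a real inner product space, and $\operatorname{diam}(\mathcal X)$ is its diameter. The unit simplex in $\mathbb R^m$ is $\Delta_m$.

**Bregman divergence.** For a differentiable function $g$ on $\mathcal X$, let
$$\delta_g(u,v)\doteq g(u)-g(v)-\langle\nabla g(v),u-v\rangle .$$
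We use three standard facts.

1. Adding an affine function to $g$ does not change $\delta_g$.
2. The function $g$ is $1$-strongly convex iff $\delta_g(u,v)\ge\frac12\|u-v\|^2$ for all $u,v\in\mathcal X$.
3. If $v$ minimizes $g$ over $\mathcal X$, then $\langle\nabla g(v),u-v\rangle\ge0$ for all $u\in\mathcal X$.

**Kernel.** We fix a *kernel function* $h:\mathcal X\to\mathbb R$ that is $1$-strongly convex and has a $\kappa$-Lipschitz gradient on $\mathcal X$.

## 3 Variational Inequalities

### 3.1 Solution Concepts

A VI $(\mathcal X,f)$ is given by an operator $f$ from $\mathcal X$ to the ambient space. We do not assume that $f$ is continuous. The *gap* of $y\in\mathcal X$ is
$$\operatorname{gap}(y)\doteq\max_{u\in\mathcal X}\,\langle f(y),y-u\rangle .$$
The point $y$ is an *$\varepsilon$-strong solution* if $\operatorname{gap}(y)\le\varepsilon$, and a *strong solution* if $\operatorname{gap}(y)=0$. A point $x^*\in\mathcal X$ is a *weak solution* if $\langle f(y),x^*-y\rangle\le0$ for all $y\in\mathcal X$. The *Minty condition* says that a weak solution exists.

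### 3.2 Global Convergence of the Mirror Extragradient Algorithm

**Algorithm 1 (Mirror extragradient).** Given $x^{(0)}\in\mathcal X$, a step size $\eta>0$, and a horizon $\tau$, compute for $k=0,\dots,\tau$:
$$
\begin{aligned}
x^{(k+0.5)}&=\operatorname*{arg\,min}_{u\in\mathcal X}\ \big\{\eta\langle f(x^{(k)}),u\rangle+\delta_h(u,x^{(k)})\big\},\\
x^{(k+1)}&=\operatorname*{arg\,min}_{u\in\mathcal X}\ \big\{\eta\langle f(x^{(k+0.5)}),u\rangle+\delta_h(u,x^{(k)})\big\}.
\end{aligned}
$$

Let $r_k\doteq\sqrt{\delta_h(x^{(k+0.5)},x^{(k)})}$ be the *length* of the $k$th half step. As in [6], the *best iterate* $x_{\rm best}$ is any $x^{(k+0.5)}$, $0\le k\le\tau$, for which $r_k$ is smallest. We call the run *pathwise Bregman-continuous* if, for some $\lambda\in(0,\frac1{\sqrt2\,\eta}]$,
$$\tfrac12\big\|f(x^{(k+0.5)})-f(x^{(k)})\big\|^2\le\lambda^2r_k^2\qquad\text{for }k=0,\dots,\tau.\tag{1}$$

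**Theorem 3.1 (Mirror extragradient convergence).** *Let $x^*$ be a weak solution of $(\mathcal X,f)$, and suppose that the run of Algorithm 1 satisfies (1). Then*
$$\min_{0\le k\le\tau}\operatorname{gap}(x^{(k+0.5)})\le\operatorname{gap}(x_{\rm best})\le\frac{(\sqrt2+2\kappa)\operatorname{diam}(\mathcal X)}{\eta}\sqrt{\frac{\delta_h(x^*,x^{(0)})}{\tau+1}}.\tag{2}$$
*In particular, $x_{\rm best}$ is an $\varepsilon$-strong solution whenever*
$$\tau+1\ge\frac{(\sqrt2+2\kappa)^2\operatorname{diam}(\mathcal X)^2\,\delta_h(x^*,x^{(0)})}{\eta^2\varepsilon^2}.$$

We give this proof here and defer the others to Appendices C and D.

*Proof.* Fix $k$, and write $x,y,x^+,r$ for $x^{(k)},x^{(k+0.5)},x^{(k+1)},r_k$. The full step $x^+$ minimizes
$$\Phi(u)\doteq\eta\langle f(y),u-y\rangle+\delta_h(u,x)$$
over $\mathcal X$. The half step $y$ minimizes $\Phi-\langle e,\cdot\rangle$, where $e\doteq\eta(f(y)-f(x))$ has norm at most $r$ by (1). Hence, for all $u\in\mathcal X$,
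$$\langle\nabla\Phi(y),u-y\rangle\ \ge\ \langle e,u-y\rangle\ \ge\ -r\|u-y\|.\tag{3}$$

*A short step has a small gap.* The vector $\nabla\Phi(y)-\eta f(y)=\nabla h(y)-\nabla h(x)$ has norm at most $\kappa\|y-x\|\le\sqrt2\,\kappa r$. So (3) gives
$$\eta\operatorname{gap}(y)\le(1+\sqrt2\,\kappa)\,r\operatorname{diam}(\mathcal X).\tag{4}$$

*A long step makes progress.* Since $\Phi-h$ is affine, $\delta_\Phi=\delta_h$ and $\Phi$ is $1$-strongly convex. Also $\Phi(y)=r^2$. Therefore
$$
\begin{aligned}
\delta_h(x^*,x)-\delta_h(x^*,x^+)
&\ge\Phi(x^*)-\delta_\Phi(x^*,x^+)&&\text{($x^*$ is a weak solution)}\\
&\ge\Phi(x^+)&&\text{(as $\langle\nabla\Phi(x^+),x^*-x^+\rangle\ge0$)}\\
&\ge r^2-r\|x^+-y\|+\tfrac12\|x^+-y\|^2&&\text{(strong convexity at $y$, and (3))}\\
&\ge r^2/2&&\text{(complete the square).}
\end{aligned}\tag{5}
$$

Summing (5) over $k=0,\dots,\tau$ shows that the smallest $r_k^2$ is at most $2\delta_h(x^*,x^{(0)})/(\tau+1)$. Substituting this into (4) gives (2). ∎

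**Remark 1 (Relation to the original statement).** The bound in [6, Theorem 3.1] is (2) with $2+2\kappa$ in place of $\sqrt2+2\kappa$ and $\tau$ in place of $\tau+1$. Its second assertion is the iteration count above. Both therefore follow from Theorem 3.1.

On two conventions we follow the proof in [6] rather than its printed statement. First, (1) includes the index $k=0$. Second, the divergence has weight $1/\eta$ relative to the linear term, whereas the pseudocode in [6] prints $1/(2\eta)$. With the printed weight the claimed bound is false (Example B.1), and Theorem 3.1 applies with $2\eta$ in place of $\eta$.

### 3.3 Local Convergence of the Mirror Extragradient Algorithm

The proof uses the weak solution property only at the half steps, so it also works locally. Call $x^*\in\mathcal X$ a *$\rho$-local weak solution* if $\langle f(y),x^*-y\rangle\le0$ for all $y\in\mathcal X$ with $\|y-x^*\|\le\rho$.

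**Theorem 3.2 (Local convergence).** *Let $f$ be $\lambda$-Lipschitz with $\|f\|\le\ell$ on $\mathcal X$, and let $\eta\le\frac1{\sqrt2\,\lambda}$. If $x^*$ is a $\rho$-local weak solution and $\sqrt{2\delta_h(x^*,x^{(0)})}\le\rho-\eta\ell$, then*
$$\operatorname{gap}(x_{\rm best})\le\frac{(1+\sqrt2\,\kappa)\operatorname{diam}(\mathcal X)}{\eta}\,\frac{\rho}{\sqrt{\tau+1}}.$$

This implies the rate in [6, Theorem 3.2]. That theorem also asserts that the whole sequence of iterates converges. We omit this clause because it can fail (Example B.2).

## 4 Walrasian Economies

An economy with $m$ commodities is described by an *excess demand* $z:\mathbb R^m_+\to\mathbb R^m$. A price vector $p$ is an *$\varepsilon$-Walrasian equilibrium* if $z_j(p)\le\varepsilon$ for all $j$ and $|\langle p,z(p)\rangle|\le\varepsilon$. For $\varepsilon=0$ it is a *Walrasian equilibrium*. *Mirror extratâtonnement* on a price space $\mathcal P$ is Algorithm 1 applied to $(\mathcal P,-z)$, and we denote its iterates by $p^{(k)}$. The two reductions below are due to [6].

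### 4.1 Balanced Economies

An economy is *balanced* if $z$ is homogeneous of degree $0$ and $\langle p,z(p)\rangle\le0$ for all $p$.

**Theorem 4.1 (Convergence on the unit box).** *Run mirror extratâtonnement on $[0,1]^m$ in a balanced economy, and suppose that (1) holds. Then $p_{\rm best}$ is an $\varepsilon$-strong solution and an $\varepsilon$-Walrasian equilibrium for*
$$\varepsilon=\frac{(\sqrt2+2\kappa)\sqrt m}{\eta}\sqrt{\frac{\delta_h(0,p^{(0)})}{\tau+1}}.$$

This gives the rates in [6, Theorem 4.7 and Corollary 4.8], reading the left side of the former as the gap of the VI. It also gives [6, Corollary 4.11] on the Scarf economy, since the proof evaluates $z$ only along the path. It matters here that Theorem 3.1 needs no continuity, because a non-constant excess demand that is homogeneous of degree $0$ is discontinuous at the origin.

### 4.2 Elastic Economies

Write $z=d-s$, where $d$ is aggregate demand and $s$ is aggregate supply. The economy is *$B$-bounded* and *$E$-elastic* on $\Delta_m$ if, for $g\in\{d,s\}$ and all $p,q\in\Delta_m$,
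$$\|g(p)\|\le B,\qquad\|g(q)-g(p)\|\le E\,\|g(p)\|\,\frac{\|q-p\|}{\|p\|_\infty}.$$
It is *competitive* if it is balanced and $z(p)\le0$ implies $\langle p,z(p)\rangle=0$. It satisfies *WARP* if $\langle z(q),p-q\rangle\le0$ and $z(p)\ne z(q)$ together imply $\langle z(p),q-p\rangle>0$.

**Theorem 4.2 (Convergence on the unit simplex).** *Consider a $B$-bounded, $E$-elastic economy such that $(\Delta_m,-z)$ has a weak solution $p^*$. Run mirror extratâtonnement on $\Delta_m$ with $\eta\le1/(2\sqrt2\,mEB)$. Then*
$$\max_{q\in\Delta_m}\langle z(p_{\rm best}),q-p_{\rm best}\rangle\le\frac{2+2\sqrt2\,\kappa}{\eta}\sqrt{\frac{\delta_h(p^*,p^{(0)})}{\tau+1}}.$$
*If the economy is competitive, every cluster point of the infinite run is a Walrasian equilibrium. If it also satisfies WARP, the prices converge.*

This implies the rate in [6, Theorem 4.10]. The limit statement there is made for all balanced economies meeting the other hypotheses. Example B.3 shows that it needs a further assumption.

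## 5 Discussion

The closest predecessor of our proof is that of Dang and Lan [5, Theorem 4.3]. They assume that $f$ is Lipschitz and that every strong solution is weak. However, their argument uses only one weak solution and uses continuity only along the path. It therefore adapts to Theorem 3.1, and it already yields the constant $\sqrt2+2\kappa$. The three proofs compare as follows.

| | Goktas et al. [6] | Dang and Lan [5] | This paper |
|---|---|---|---|
| Auxiliary results | 2 | 3 | 0 |
| Appeals to optimality of the half step | 2 | 2 | 1 |
| Appeals to the continuity hypothesis | 2 | 2 | 1 |
| Three-point expansions | 2 | 2 | 1 |
| Divergences written out and later eliminated | $\delta_h(x^+,x)$, $\delta_h(x^+,y)$ | the same two | none |

Our one expansion is the second line of (5), where the three-point identity reduces to the definition of $\delta_\Phi$. The savings have two sources. Expressing both steps through $\Phi$ leaves nothing to regroup or cancel. Estimate (3) then serves in both (4) and (5), so no separate analysis of the residual is needed.

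The simplification lies in how one iteration is analyzed. The surrounding strategy, which telescopes the divergence from a weak solution, is the classical one.

## 6 Conclusion

The convergence theorem behind mirror extratâtonnement follows from the near-stationarity of the half step for the objective of the full step. A short half step certifies an approximate solution. A long one uses up part of the finite budget $\delta_h(x^*,x^{(0)})$. The same argument covers the global, local, and economic rates of [6].

## References

[1] K. J. Arrow and L. Hurwicz. On the stability of the competitive equilibrium, I. *Econometrica* 26, 1958.

[2] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[3] M. B. Cohen, A. Sidford, and K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572.

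[4] S. Dafermos. Exchange price equilibria and variational inequalities. *Math. Program.* 46, 1990.

[5] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* 60, 2015. Numbering follows arXiv:1311.2776.

[6] D. Goktas, K. Chura, E. A. Guneri, and A. Greenwald. Tractable general equilibrium. arXiv:2502.11449.

[7] K. Huang and S. Zhang. Beyond monotone variational inequalities: solution methods and iteration complexities. arXiv:2304.04153.

[8] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12, 1976.

[9] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* 20, 2010.

[10] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.

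[11] H. Scarf. Some examples of global instability of the competitive equilibrium. *Int. Econ. Rev.* 1, 1960.

[12] M. V. Solodov and B. F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* 25, 2000.

[13] L. Walras. *Éléments d'économie politique pure.* 1874.

[14] H. Zhang and Y.-H. Dai. Mirror frameworks for relatively Lipschitz and monotone-like variational inequalities. arXiv:2108.12070.

## A Related Work

**Extragradient methods.** The algorithm and its analysis through the distance to a solution go back to Korpelevich [8]. The mirror version is due to Nemirovski [10], whose stopping test for the inner loop amounts to $\Phi(x^+)\ge0$ in our notation. The three-point identity is due to Chen and Teboulle [2].

Treating the half step as an inexact proximal step, with error measured against the step length, is the idea of the hybrid proximal methods of Solodov and Svaiter [12] and Monteiro and Svaiter [9]. Estimate (3) is a condition of this kind. The last two lines of (5) are the textbook argument that a nearly stationary point of a strongly convex function is nearly minimal.

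**Rates.** Besides [5, 6], Huang and Zhang [7] prove the Euclidean case under the Minty condition, using the two-part argument described in Section 1.1. Cohen, Sidford, and Tian [3, Proposition 1 and Corollary 1] give a very short regret bound for the algorithm from two three-point inequalities. They note that their continuity condition is needed only along the path, but they do not bound the gap of an individual iterate. Zhang and Dai [14] extend their condition to non-monotone problems.

## B Omitted Examples

**Example B.1 (The weight on the divergence).** Let $\mathcal X=[-1,1]$, $f(u)=u$, $h(u)=u^2/2$, $\lambda=1$, and $\eta=2/3$. Then $0$ is a weak solution, $\lambda\le1/(\sqrt2\,\eta)$, and (1) holds on any path. With weight $1/(2\eta)$, both updates are projected steps of size $4/3$. From $x^{(0)}=1$, every half step equals $-1/3$ and every full step returns to $1$. The gap stays at $4/9$.

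**Example B.2 (The iterates need not converge).** Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal X=\{|u|\le2\}$, $h(u)=|u|^2/2$, and $f(u)=i\max\{|u|-1,0\}\,u$. Then $f$ is $3$-Lipschitz and bounded by $2$. Since $\langle f(u),u\rangle=0$, the origin is a weak solution. The hypotheses of Theorem 3.2 hold with $\eta=1/5$, $x^{(0)}=3/2$, and $\rho=2$.

Suppose that $1<|x|\le3/2$, and put $a=\eta(|x|-1)\in(0,0.1]$. The constraint is inactive in both steps, and
$$y=(1-ia)x,\qquad x^+=(1-ab-ib)x,\qquad\text{where } b=\eta(|y|-1)\in[a,1.1a].$$
Hence $(1-ab)|x|\le|x^+|\le|x|$, and the next value of $a$ lies in $[a(1-a),a]$. By induction, $1<|x^{(k)}|\le3/2$ for all $k$.

If $\sum_k a_k$ were finite, then $a_k\ge a_0\prod_{j\ge0}(1-a_j)>0$ for all $k$, a contradiction. Iteration $k$ turns the iterate clockwise by an angle in $[\arctan a_k,\pi/2)$. The iterates therefore wind around the unit circle infinitely often and have no limit.

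**Example B.3 (Balance does not suffice on the simplex).** Let $d\equiv(1,\dots,1)$ and $s\equiv(2,\dots,2)$. This economy is balanced, bounded, and elastic, and every $p\in\Delta_m$ is a weak solution. But $\langle p,z(p)\rangle=-1$ on $\Delta_m$, so no point of the simplex is a Walrasian equilibrium.

## C Omitted Proofs for Section 3

*Proof of Theorem 3.2.* Lipschitz continuity of $f$ and strong convexity of $h$ give (1). In the notation of the proof of Theorem 3.1, strong convexity and the optimality of $y$ give
$$\|y-x\|^2\le\langle\nabla h(y)-\nabla h(x),y-x\rangle\le\eta\langle f(x),x-y\rangle\le\eta\ell\,\|y-x\|,$$
so $\|y-x\|\le\eta\ell$.

Suppose that $\delta_h(x^*,x)\le\delta_h(x^*,x^{(0)})$. Then $\|x-x^*\|\le\rho-\eta\ell$, and so $\|y-x^*\|\le\rho$. Thus (5) holds for this iteration, and in particular $\delta_h(x^*,x^+)\le\delta_h(x^*,x)$. By induction (5) holds for every $k$, which gives (2). Finally, substitute $\delta_h(x^*,x^{(0)})\le\rho^2/2$. ∎

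## D Omitted Proofs for Section 4

*Proof of Theorem 4.1.* The inequality $\langle p,z(p)\rangle\le0$ says that $0$ is a weak solution of $([0,1]^m,-z)$. The box has diameter $\sqrt m$, so Theorem 3.1 gives $\operatorname{gap}(p_{\rm best})\le\varepsilon$. On the box,
$$\operatorname{gap}(p)=\max_{q\in[0,1]^m}\langle z(p),q-p\rangle=\sum_{j=1}^m\max\{z_j(p),0\}+|\langle p,z(p)\rangle|.$$
All terms are non-negative, so at $p_{\rm best}$ each is at most $\varepsilon$. ∎

*Proof of Theorem 4.2.* On $\Delta_m$ we have $\|p\|_\infty\ge1/m$, so $z$ is $2mEB$-Lipschitz and (1) holds for every horizon. Since $\operatorname{diam}(\Delta_m)\le\sqrt2$, Theorem 3.1 gives the rate.

By (5), $\sum_kr_k^2<\infty$. Hence $\|p^{(k+0.5)}-p^{(k)}\|\to0$, and $\operatorname{gap}(p^{(k+0.5)})\to0$ by (4). Because $z$ is continuous, every cluster point $q$ satisfies $\langle z(q),p-q\rangle\le0$ for all $p\in\Delta_m$. In a competitive economy, taking $p$ to be the $j$th vertex gives $z_j(q)\le\langle q,z(q)\rangle\le0$ for each $j$. It follows that $\langle q,z(q)\rangle=0$, so $q$ is a Walrasian equilibrium.

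Now assume WARP and fix a cluster point $q$, which exists by compactness. For every $p\in\Delta_m$ we have $\langle z(p),q-p\rangle\ge0$, by WARP if $z(p)\ne z(q)$ and directly otherwise. So $q$ is a weak solution, and (5) shows that $\delta_h(q,p^{(k)})$ is non-increasing. It tends to $0$ along a subsequence, and hence along the whole sequence. By strong convexity $p^{(k)}\to q$, and therefore $p^{(k+0.5)}\to q$ as well. ∎
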